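\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HH}{\mathsf H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\HS}{\mathrm{HS}}
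\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}

\begin{document}
\title{Poisson noise as a temperature in transport regularized PET reconstruction: selection of the limit and Maxwellian velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic positron emission tomography (PET) data can be reconstructed by minimizing a Poisson data term plus $\beta$ times the Benamou--Brenier kinetic energy. As the count rate $q$ grows and $\beta$ decays suitably, the reconstructed densities are known to approach exact solutions of the noise-free problem. We determine which exact solutions are approached and what becomes of the reconstructed velocity. We assume $q^{-2}\ll\beta\ll1$, a smooth positron range kernel, positive scatter, absent or fine binning in time, and a ground truth with finite kinetic energy and no mass on the boundary of the domain. For finitely many detectors we also assume a positive background activity. Both answers then depend on the limit $\theta$ of $(8\sqrt2\,q\beta^{3/2})^{-1}$, which acts as a temperature. The next order $\Gamma$-limit is the kinetic energy minus $2\theta\Phi$, where $\Phi$ is the time integral of the trace of the square root of a Fisher information; for $\theta=\infty$ only the second term survives. The velocities oscillate with a Gaussian limit distribution whose covariance is explicit. For ideal detectors the momentum therefore converges if $\theta<\infty$ and blows up if $\theta=\infty$. An example with two detectors shows that for $\theta=\infty$ the selected solution can have infinite kinetic energy.
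\end{abstract}

\section{Introduction}
As the noise in an inverse problem vanishes, one expects variational regularization to produce an exact solution, and among all exact solutions one of smallest penalty. For dynamic problems with optimal transport regularization and deterministic noise in a Hilbert space, this is a theorem of Bredies and Fanzon \cite[Thm.\,4.10]{BF}.

In dynamic PET the measurement is instead a Poisson point process. It is a list $E$ of times and detector pairs with intensity $qA\rho^\dagger$, where $\rho^\dagger=\mathrm dt\otimes\rho^\dagger_t$ is the moving tracer distribution, $A$ is the forward operator and $q$ sets the count rate. The method of \cite{SSW,MSW} minimizes
\begin{equation}\label{eq:E}
\cE(\rho)=\|A\rho\|-\frac1q\int\log(A\rho)\dd E+\beta S(\rho)
\end{equation}
over nonnegative measures $\rho$ on spacetime, where
\begin{equation}\label{eq:S}
S(\rho)=\min\left\{\int|v|^2\dd\rho\ \middle|\ \partial_t\rho+\dv(v\rho)=0\right\}
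\end{equation}
is the Benamou--Brenier energy. It returns a density $\rho$ together with the optimal velocity $v_\rho$ in \eqref{eq:S}.

Mauritz and Wirth \cite{MW} proved that a binned version of \eqref{eq:E} almost surely $\Gamma$-converges to a Kullback--Leibler divergence as $q\to\infty$ and $\beta\to0$, provided that $1/\beta$ or the number of time bins grows more slowly than $q$. Their result raises two questions. With finitely many detectors, every exact solution minimizes the limit, so which one do the reconstructions approach? With ideal detectors the density converges to $\rho^\dagger$, but what happens to the momentum $v_\rho\rho$? It is minimized out in \cite[Sec.\,5]{MW}, on the grounds that one should not expect it to be stable when $\beta\to0$.

A scalar heuristic indicates the answer. Suppose that a small displacement $u(t)$ of the mass changes the data with sensitivity $s>0$. To leading order it costs
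\[
\int\Big(\frac{s^2u^2}2+\beta\dot u^2\Big)\dd t-\frac1{\sqrt q}\int su\dd W
\]
with a white noise $W$. A Fourier computation shows that the optimal $\dot u$ has variance $\theta s$ and that the optimal cost per unit time is $-2\beta\theta s$, where
\[
\theta=\frac1{8\sqrt2\,q\beta^{3/2}}.
\]
So fitting the noise competes with the penalty once $\beta\lesssim q^{-2/3}$. Moreover, the gain depends, through the sensitivities, on the exact solution around which the reconstruction fluctuates. We prove that summing this heuristic over all modes gives the correct result. There is no evident linearization to start from: the penalty is not smooth, mass may split, $A$ is severely ill-posed or not injective, and $\rho^\dagger$ may be singular.

The linear part of this picture is classical. Equivalent kernels of smoothing splines go back to Silverman \cite{Sil}, and linearizations of penalized likelihoods with Hilbert space penalties were developed by Cox and O'Sullivan \cite{CO}. The analogue of the exponent $2/3$ for cubic splines is $4/5$, see \cite[Sec.\,4.1]{TTJC}. Yi, Balakrishnan and Mena \cite{YBM} recently obtained minimax rates for the velocity $v_\rho$ from direct samples, assuming a smooth velocity and a density bounded above and below. They use a different estimator, and their density is identifiable. Higher order $\Gamma$-limits as a selection tool are due to Anzellotti and Baldo \cite{AB}. Selection among degenerate minimizers by the fluctuations around them is known in physics as order by disorder \cite{Vil}, and it also occurs in entropic optimal transport \cite{NPPT}. We are not aware of an earlier selection principle driven by the measurement noise, or of a limit law for the velocity, for Benamou--Brenier regularization.

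\subsection{Contributions of the article}
Our results hold almost surely under Assumptions \ref{ass:model} and \ref{ass:par}. These require a smooth positron range kernel, positive scatter, $S(\rho^\dagger)<\infty$, no mass of $\rho^\dagger$ on the boundary of the domain, and a positive background activity if there are finitely many detectors. The parameters satisfy $\beta_n\to0$, $\beta_nq_n^2\to\infty$, a mild summability condition, and $\theta_n\to\theta\in[0,\infty]$. For $q_n=n$ this covers $\beta_n=n^{-a}$ with $0<a<2$.
\begin{itemize}
\item In Section \ref{sec:forward} we attach to each exact solution $\rho$ the Fisher information $I_t$ of the data with respect to displacements of $\rho_t$. It defines a concave functional $\Phi(\rho)=\int\tr I_t^{1/2}\dd t$ and a matrix field $\Theta_\rho(t,x)$, the diagonal of the kernel of $I_t^{1/2}$.

\item In Section \ref{sec:ppp} we split the Poisson noise into a function and a time derivative. We show that both parts average to Gaussians against every sequence of densities that is not too fast, even if the sequence depends on the noise. Section \ref{sec:bb} approximates exact solutions by ones of finite kinetic energy.

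\item In Section \ref{sec:gamma} we compute the next order $\Gamma$-limit (Theorem \ref{thm:gamma}). Limit points of reconstructions are exact solutions that
\[
\text{minimize }S-2\theta\Phi\ \text{ if }\theta<\infty,\qquad\text{maximize }\Phi\ \text{ if }\theta=\infty.
\]
Along a subsequence $\rho_n\ws\rho$ and for $\theta<\infty$, the velocities near $(t,x)$ have the limit distribution
\[
\cN\big(v_\rho(t,x),\,\theta\,\Theta_\rho(t,x)\big),
\]
an anisotropic Maxwellian. For $\theta=\infty$ the velocities divided by $\sqrt{\theta_n}$ have the limit distribution $\cN(0,\Theta_\rho)$ (Theorem \ref{thm:maxwell}).

For ideal detectors it follows that the momentum converges weakly-* if and only if $\theta<\infty$, and that the kinetic energy converges to $S(\rho^\dagger)$ if and only if $\theta=0$ (Corollary \ref{cor:momentum}). All this carries over to the binned functional of \cite{MW} with sufficiently fine bins (Proposition \ref{prop:bins}). Finally, for a scanner with two detectors, the solution selected at $\theta=\infty$ can make mass jump between two points (Proposition \ref{prop:example}). The textbook selection of a solution with smallest penalty can thus fail within the parameter range of \cite{MW}.
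\end{itemize}

\subsection{Preliminaries and notation}
The tracer moves during $[0,T]$ in a compact convex set $D\subset\R^3$ with $0\in\intr D$. We write $\|\cdot\|$ for the total variation of a measure, $\ws$ for weak-* convergence and $\#$ for pushforwards. The set $\mathcal M_c$ of nonnegative measures $\rho=\mathrm dt\otimes\rho_t$ on $[0,T]\times D$ with $\rho_t(D)$ independent of $t$ is weakly-* closed \cite[Lemma 3.3]{MW}. Results of \cite{MW} are numbered as in its arXiv version.

The continuity equation in \eqref{eq:S} includes no-flux conditions on $\partial D$, and $S(\rho)=\infty$ if it has no solution $v\in L^2(\rho)^3$. We use the following standard facts \cite{San,AGS}. If $S(\rho)<\infty$, then $\rho\in\mathcal M_c$, the curve $t\mapsto\rho_t$ has a weakly-* continuous representative, which we always choose, and $v_\rho$ is unique. For $\varphi\in C^1(D)$ and every admissible $v$ we have $\frac{\mathrm d}{\mathrm dt}\int\varphi\dd\rho_t=\int\nabla\varphi\cdot v\dd\rho_t$. If $\rho_n\ws\rho$ and $\|v_n\|_{L^2(\rho_n)}$ is bounded, then a subsequence of $v_n\rho_n$ converges weakly-* to $v\rho$ for some $v\in L^2(\rho)^3$.

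Finite measures \emph{converge with second moments} if the integrals of all continuous functions of at most quadratic growth converge. This is equivalent to narrow convergence plus convergence of the second moments. For a nonzero limit it is also equivalent to convergence of the masses plus convergence of the normalized measures in the Wasserstein distance $\mathbb W_2$.

The trace norm and the Hilbert--Schmidt norm are $\|\cdot\|_{\tr}$ and $\|\cdot\|_\HS$. Constants in $\lesssim$ never depend on $n$ or $t$, and we drop the index $n$ within computations. The following symbols recur.
\begin{center}
\begin{tabular}{@{}ll}
$Y,\ \nu,\ k$ & detection space, its measure, kernel of $A$\\
$f$ & noise-free data $A\rho^\dagger$\\
$\cX,\ \cX_0$ & exact solutions; those with $S<\infty$ and no mass on $\partial D$\\
$\HH^s,\ |\cdot|_s$ & scale of Hilbert spaces of functions on $Y$\\
$\kappa,\ K_t,\ \Sigma_t$ & linearized forward operator, see Definition \ref{def:fisher}\\
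$\Lambda,\ a_n,\ b_n$ & filter and filtered noise, see Definition \ref{def:filter} and \eqref{eq:ab}\\
$h_n,\ \theta_n,\ \sigma_n,\ \lambda_n$ & scaling parameters, see \eqref{eq:par}
\end{tabular}
\end{center}

\section{PET forward operator and Fisher information}\label{sec:forward}
We use the scanner model of \cite[Sec.\,4]{MW}, with the unbiasing parameter there equal to one. Photons are detected on the smooth boundary of a compact convex set $\cD\supset D$ with $\operatorname{dist}(D,\partial\cD)\ge\delta>0$. The positron range kernel is a probability density $G$ supported in $B_{\delta/2}(0)$, and $p^{\rm s},p^{\rm d}$ are the probabilities of scattered and unscattered detection. By \cite[Lemma 4.2]{MW}, a unit mass at $x$ produces coincidences at $y=(y_1,y_2)\in(\partial\cD)^2$ with the density
\begin{equation}\label{eq:k}
\frac{p^{\rm s}}{\mathcal H^2(\partial\cD)^2}+p^{\rm d}g(y)\int_{y_1+\R(y_2-y_1)}G(x'-x)\dd\mathcal H^1(x'),
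\end{equation}
where $g$ is a bounded, smooth and positive geometric factor. The line integral vanishes for $|y_1-y_2|<\delta$. We consider two cases.
\begin{itemize}
\item[(I)] \emph{Ideal detectors.} Here $Y=(\partial\cD)^2$, $\nu=\mathcal H^2\otimes\mathcal H^2$, and $k(y,x)$ is given by \eqref{eq:k}.
\item[(F)] \emph{Finitely many detectors} $\Gamma^1,\ldots,\Gamma^M$ of positive area partition $\partial\cD$. Here $Y=\{1,\ldots,M\}^2$, the point $(i,j)$ has $\nu$-measure $\mathcal H^2(\Gamma^i)\mathcal H^2(\Gamma^j)$, and $k((i,j),x)$ is the average of \eqref{eq:k} over $\Gamma^i\times\Gamma^j$.
\end{itemize}
In both cases $A\rho(t,\cdot)=A\rho_t=\int k(\cdot,x)\dd\rho_t(x)$, and we identify this function with the measure $A\rho\dd t\dd\nu$.

\begin{assumption}[Model and ground truth]\label{ass:model}
We have $G\in C^\infty(\R^3)$ and $p^{\rm s},p^{\rm d}>0$. The ground truth satisfies $\rho^\dagger\ne0$, $S(\rho^\dagger)<\infty$ and $\rho^\dagger([0,T]\times\partial D)=0$. In case (F) it also satisfies $\rho^\dagger\ge c_0\dd t\dd x$ on $[0,T]\times D$ for some $c_0>0$.
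\end{assumption}

Thus $k$ is smooth and bounded away from zero, and $\int k(y,x)\dd\nu(y)=p^{\rm s}+p^{\rm d}$ for all $x\in D$. We put $f=A\rho^\dagger$ and
\begin{align*}
\cX&=\{\rho\in\mathcal M_c\mid A\rho_t=f_t\text{ for a.e.\ }t\},\\
\cX_0&=\{\rho\in\cX\mid S(\rho)<\infty,\ \rho([0,T]\times\partial D)=0\}.
\end{align*}
All elements of $\cX$ have the same mass. In case (I) the operator $A$ is injective \cite[Lemma 5.11]{MW}, so $\cX=\cX_0=\{\rho^\dagger\}$.

Next we fix an orthonormal basis $(e_j)$ of $\HH^0=L^2(Y,\nu)$ and weights $\ell_j\in(0,1]$. In case (F) the basis is arbitrary and $\ell_j=1$. In case (I) we take the eigenfunctions of the Laplace--Beltrami operator on $Y$, with increasing eigenvalues $\mu_j$, and $\ell_j=(1+\mu_j)^{-16}$. Weyl's law gives $1+\mu_j\simeq j^{1/2}$, and the embedding $H^3(Y)\subset C(Y)$ gives $\|e_j\|_\infty\lesssim(1+\mu_j)^{3/2}$. Hence in both cases
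\begin{equation}\label{eq:sum}
\sum_j\ell_j^{1/4}\|e_j\|_\infty<\infty\qquad\text{and}\qquad\ell_j\lesssim j^{-8}.
\end{equation}
Let $Le_j=\ell_je_j$ and let $\HH^s$ be the Hilbert space with norm $|z|_s=|L^{-s}z|_0$. In case (I) this is the Sobolev space $H^{32s}(Y)$. In particular, $\HH^1$ and $\HH^2$ are Banach algebras embedded in $C(Y)$, and $|z|_1^2\le|z|_0|z|_2$. Adjoints and the brackets $\langle\cdot,\cdot\rangle$ refer to the pairing of $\HH^0$. We denote by $P_J$ the projection onto the first $J$ basis vectors.

\begin{definition}[Fisher information for displacements]\label{def:fisher}
Let $\kappa(t,x)\colon\R^3\to\HH^2$ be the linear map $u\mapsto f_t^{-1/2}\,\nabla_xk(\cdot,x)\cdot u$. For $\rho\in\cX$ define
\[
K_t\colon L^2(\rho_t)^3\to\HH^0,\quad K_tu=\int\kappa(t,x)u(x)\dd\rho_t(x),\qquad I_t=K_t^*K_t,\qquad\Sigma_t=K_tK_t^*.
\]
If $s_i(t)^2$ are the positive eigenvalues of $I_t$ and $u_i(t,\cdot)$ are orthonormal eigenfunctions, we set
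\[
\Phi(\rho)=\int_0^T\sum_is_i(t)\dd t,\qquad\Theta_\rho(t,x)=\sum_is_i(t)\,u_i(t,x)u_i(t,x)^{\mathsf T}.
\]
\end{definition}

The number $|K_tu|_0^2$ is the Fisher information at $\varepsilon=0$ of the Poisson model with intensity $A(\mathrm{id}+\varepsilon u)_\#\rho_t$. The map $\kappa$ is continuous in $(t,x)$. Therefore $\|L^{-2}K_t\|_\HS\lesssim1$, so $K_t$ is of trace class and $\Phi$ is bounded on $\cX$. We have
\[
\Phi(\rho)=\int_0^T\|K_t\|_{\tr}\dd t=\int_0^T\tr\Sigma_t^{1/2}\dd t=\int\tr\Theta_\rho\dd\rho .
\]
Since $\Sigma_t=\int\kappa\kappa^*\dd\rho_t$ is linear in $\rho_t$, the functional $\Phi$ is concave. Expanding in the singular vectors of $K_t$ shows that $\rho$-almost everywhere
\begin{equation}\label{eq:Theta}
\Theta_\rho=\lim_{\alpha\downarrow0}\kappa^*(\Sigma_t+\alpha^2)^{-1/2}\kappa
\end{equation}
as an increasing limit. In particular $\Theta_\rho$ is measurable.

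Our proof rests on the standard formula $2\tr\Sigma^{1/2}=\inf_{\Lambda>0}\tr(\Lambda+\Sigma\Lambda^{-1})$. To have a single exceptional null set for all $\rho$, we only use countably many $\Lambda$.

\begin{definition}[Filters]\label{def:filter}
A \emph{filter of size $J\ge0$} is an operator $\Lambda$ that acts on $P_J\HH^0$ as a symmetric positive definite matrix with rational entries and satisfies $\Lambda e_j=\ell_je_j$ for $j>J$. A \emph{filter field} is a piecewise constant map $t\mapsto\Lambda(t)$ into the filters of one size, with finitely many breakpoints, all in $T\mathbb Q$. We write $\Theta^\Lambda=\kappa^*\Lambda^{-1}\kappa$.
\end{definition}

\begin{lemma}[Almost optimal filters]\label{lem:filter}
For $\rho\in\cX$ and $\varepsilon>0$ there is a filter field $\Lambda$ of some size $J$ such that, with $P=P_J$,
\begin{gather}
\Big|\int_0^T\tr\Lambda\dd t-\Phi(\rho)\Big|\le\varepsilon,\qquad\int\|\Theta^\Lambda-\Theta_\rho\|_{\tr}\dd\rho\le\varepsilon,\label{eq:filter1}\\
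\int_0^T\|\Sigma_tP\Lambda^{-3/2}-\Lambda^{1/2}\|_\HS^2\dd t+\int\tr\big(\kappa^*(1-P)\Lambda^{-1}\kappa\big)\dd\rho\le\varepsilon.\label{eq:filter2}
\end{gather}
\end{lemma}
\begin{proof}
For $\alpha>0$ let $\Lambda(t)$ equal $(P\Sigma_tP+\alpha^2)^{1/2}$ on $P\HH^0$ and $L$ on the complement. Put $\varsigma=\sum_{j>J}\ell_j$. We can make $J\alpha$, $\varsigma$ and $\varsigma^2/\alpha$ arbitrarily small. In case (I) take $\alpha=J^{-2}$ with $J$ large, and in case (F) take $J=\dim\HH^0$ with $\alpha$ small. The bound on $L^{-2}\kappa$ gives
\[
\|(1-P)K_t\|_{\tr}\lesssim\varsigma,\qquad\tr\big(\kappa^*(1-P)\Lambda^{-1}\kappa\big)\lesssim\varsigma .
\]
The eigenvalues of $\Lambda$ on $P\HH^0$ exceed the singular values of $PK_t$ by at most $\alpha$. Hence $|\tr\Lambda-\|K_t\|_{\tr}|\lesssim J\alpha+\varsigma$.

A trace class operator $B$ on $L^2(\rho_t)^3$ has a diagonal $d_B\in L^1(\rho_t)^{3\times3}$, defined by $\tr(BV)=\int\tr(d_BV)\dd\rho_t$ for all bounded matrix-valued multipliers $V$. It depends linearly on $B$ and satisfies $\int\|d_B\|_{\tr}\dd\rho_t\le\|B\|_{\tr}$. The diagonal of $I_t^{1/2}$ is $\Theta_\rho$. With $I'=K_t^*PK_t\le I_t$, the function $\kappa^*P\Lambda^{-1}\kappa$ is the diagonal of
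\[
B=K_t^*P\Lambda^{-1}K_t=I'(I'+\alpha^2)^{-1/2}\le(I')^{1/2}\le I_t^{1/2},
\]
where we used that the square root is operator monotone. As $s^2(s^2+\alpha^2)^{-1/2}\ge s-\alpha$, we have $\tr B\ge\|PK_t\|_{\tr}-J\alpha$. Thus $\|I_t^{1/2}-B\|_{\tr}=\tr(I_t^{1/2}-B)\lesssim J\alpha+\varsigma$, which controls the second expression in \eqref{eq:filter1}.

For \eqref{eq:filter2} write
\[
\Sigma_tP\Lambda^{-3/2}-\Lambda^{1/2}=\big[(1-P)K_t\big]\big[K_t^*P\Lambda^{-1}\big]\big[P\Lambda^{-1/2}\big]-\alpha^2P\Lambda^{-3/2}-(1-P)\Lambda^{1/2}.
\]
The middle bracket has operator norm at most one. So the squared Hilbert--Schmidt norms of the three terms are $\lesssim\varsigma^2/\alpha$, at most $J\alpha$, and $\varsigma$.

Now fix $J$ and $\alpha$ so that all bounds hold with $\varepsilon/2$. The $J\times J$ block of $\Lambda(t)$ is measurable in $t$, bounded and uniformly positive definite. It is therefore an almost everywhere limit of rational step functions with the same properties, and dominated convergence finishes the proof.
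\end{proof}

\section{Filtered Poisson point processes}\label{sec:ppp}
For positive sequences $q_n$ and $\beta_n$ we set
\begin{equation}\label{eq:par}
h_n=\sqrt{2\beta_n},\qquad\theta_n=\frac1{4q_nh_n^3},\qquad\sigma_n=\sqrt{1+\theta_n},\qquad\lambda_n=\frac{\theta_n}{1+\theta_n}.
\end{equation}
Here $h_n$ is the time scale on which the reconstruction follows the noise, and $\sigma_n$ will be the order of its speed.

\begin{assumption}[Parameters and measurements]\label{ass:par}
We have $\beta_nq_n^2\to\infty$, $\sum_n\beta_n^p<\infty$ for some $p>0$, and $\theta_n\to\theta\in[0,\infty]$. Each $\boldsymbol E_n$ is a Poisson point process on $[0,T]\times Y$ with intensity $q_nf\dd t\dd\nu$. The joint law of the processes $\boldsymbol E_n$ is arbitrary.
\end{assumption}

We write $\lambda=\lim_n\lambda_n\in[0,1]$ and $E_n$ for a realization of $\boldsymbol E_n$. The assumption implies
\begin{equation}\label{eq:scales}
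h_n\to0,\qquad q_nh_n\to\infty,\qquad h_n^2\sigma_n^2=h_n^2+\frac1{4q_nh_n}\to0 .
\end{equation}
The normalized noise $W_n=(q_nf)^{-1/2}(E_n-q_nf\dd t\dd\nu)$ is a finite signed measure on $[0,T]\times Y$. Since $\HH^1\subset C(Y)$, we may view it as an $\HH^{-1}$-valued measure on $[0,T]$. For a filter $\Lambda$ define
\begin{equation}\label{eq:ab}
\begin{aligned}
a_n(t)&=h_n^{-1/2}\int_0^T\Lambda e^{-\Lambda|t-s|/h_n}\dd W_n(s)\in\HH^0,\\
b_n(t)&=h_n^{-1/2}\int_0^T\sgn(s-t)\,e^{-\Lambda|t-s|/h_n}\dd W_n(s)\in\HH^{-1}.
\end{aligned}
\end{equation}
The two-sided exponential is the equivalent kernel of first order smoothing splines. Differentiating in $t$ gives, for every realization,
\begin{equation}\label{eq:ode}
h_n\dot a_n=\Lambda^2b_n,\qquad 2\sqrt{h_n}\dd W_n=a_n\dd t-h_n\dd b_n .
\end{equation}
For a filter field we define $a_n(t)$ and $b_n(t)$ using the filter $\Lambda(t)$, so that \eqref{eq:ode} holds between the breakpoints. We put $Z_n=(a_n,b_n)\in\mathsf Z=\HH^0\times\HH^{-1}$. Let $\cN_\Lambda$ be the law on $\mathsf Z$ of a pair $(a,b)$ of independent centred Gaussians with covariances $\Lambda$ and $\Lambda^{-1}$. It has a finite second moment by \eqref{eq:sum}.

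\begin{lemma}[Averaging against slow densities]\label{lem:avg}
Almost surely the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item For every filter and every $t\in T\mathbb Q\cap[0,T]$, no event occurs at time $t$, and $\sqrt{h_n}\,|b_n(t)|_{-1}\to0$.
\item For every filter field and every sequence $\rho_n\ws\rho\ne0$ with $S(\rho_n)\lesssim\sigma_n^2$, the measures $(t,x,Z_n(t))_\#\rho_n$ converge with second moments to $\rho\otimes\cN_{\Lambda(t)}$. The same holds along subsequences. In particular, $|Z_n|^2$ is uniformly integrable on $[0,T]$ and $Z_n\rightharpoonup0$ in $L^2(0,T;\mathsf Z)$.
\item We have $\|E_n\|/q_n\to\|A\rho^\dagger\|$. For large $n$, every time interval of length at most $\beta_n$ contains $\lesssim q_n\beta_n\sigma_n^2$ events.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat one constant filter. Indeed, there are countably many filters, and the limit measure in (b) does not charge breakpoints. By Markov's inequality, the Borel--Cantelli lemma and Assumption \ref{ass:par}, a sequence of random variables tends to zero almost surely if, for some $\gamma>0$ and all $p<\infty$, their $L^p(\mathbb P)$ norms are $\lesssim h_n^\gamma$.

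\paragraph{Step 1: Moments.}
For bounded $\psi$, the variable $\int\psi\dd W_n$ is centred, and its cumulant of order $r\ge2$ is $\int\psi^r(qf)^{1-r/2}\dd t\dd\nu$ \cite{LP}. Expressing moments by cumulants gives, for all $p<\infty$,
\[
\Big\|\int\psi\dd W_n\Big\|_{L^p(\mathbb P)}\lesssim\|\psi\|_{L^2}+q^{-1/2}\|\psi\|_\infty .
\]
The $j$th coordinates of $a_n(t)$ and $Lb_n(t)$ are such integrals with
\[
|\psi(s,y)|\lesssim\ell_j\|e_j\|_\infty\,h^{-1/2}e^{-c\ell_j|t-s|/h},
\]
where $c>0$ depends only on $\Lambda$. As $qh\to\infty$, their $L^p(\mathbb P)$ norms are $\lesssim\ell_j^{1/2}\|e_j\|_\infty$. Restricting $\psi$ to $|t-s|>Rh$ improves this bound by the factor $e^{-c\ell_jR}\lesssim(\ell_jR)^{-1/4}$. Let $Z_n^R$ be defined by \eqref{eq:ab} with integration over $|t-s|\le Rh$ only. Summing over $j$ and using \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:moments}
\|Z_n(t)\|_{L^p(\mathbb P)}\lesssim1,\qquad\|Z_n(t)-Z_n^R(t)\|_{L^p(\mathbb P)}\lesssim R^{-1/4}\quad\text{for }R\ge1 .
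\end{equation}
The first bound proves (a).

For fixed $t\in(0,T)$, the covariances of the coordinates of $Z_n(t)$ converge to those of $\cN_\Lambda$, because $\int_\R e^{-2\Lambda|s|}\dd s=\Lambda^{-1}$ and $\sgn$ is odd. All cumulants of order $r\ge3$ are $O((qh)^{1-r/2})$. Together with the summable bounds on the coordinates, this shows that the law of $Z_n(t)$ converges with second moments to $\cN_\Lambda$.

\paragraph{Step 2: Averages over short blocks.}
Divide $[0,T]$ into equal blocks $B_i$ of length $H_n\simeq\sqrt{h_n/\sigma_n}$. By \eqref{eq:scales} we have $h/H\to0$, $H\sigma\to0$ and $H\lesssim\sqrt h$. Consider the following countable family of functions $F$ on $\mathsf Z$: the sines and cosines of finite rational linear combinations of coordinates, and the functions $|(1-P_J)\zeta|^2$ for $J\ge0$, where $P_J$ acts on both components. They all satisfy $|F(\zeta)-F(\zeta')|\lesssim(1+|\zeta|+|\zeta'|)|\zeta-\zeta'|$. With $\bar F=\int F\dd\cN_\Lambda$ we claim that
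\begin{equation}\label{eq:blocks}
X_n=\sum_i\Big|\int_{B_i}\big(F(Z_n(t))-\bar F\big)\dd t\Big|\to0\quad\text{almost surely.}
\end{equation}
The variables $Z_n^R(t)$ and $Z_n^R(t')$ are independent for $|t-t'|>2Rh$. So the variance of $\int_{B_i}F(Z_n^R)\dd t$ is $\lesssim HRh$, and \eqref{eq:moments} yields
\[
\Ex X_n\lesssim R^{-1/4}+\sqrt{Rh/H}+\int_0^T|\Ex F(Z_n(t))-\bar F|\dd t .
\]
Letting first $n\to\infty$ and then $R\to\infty$ gives $\Ex X_n\to0$.

Next take $R=h^{-1/2}$ and define $X_n'$ like $X_n$, with $Z_n^R$ in place of $Z_n$. Then $\|X_n-X_n'\|_{L^p(\mathbb P)}\lesssim h^{1/8}$. Collect consecutive blocks into groups of total length between $3\sqrt h$ and $C\sqrt h$. Each of these $\lesssim h^{-1/2}$ groups contributes to $X_n'$ a variable with $L^p(\mathbb P)$ norm $\lesssim\sqrt h$. The contributions of the even groups are independent, and so are those of the odd groups. The Marcinkiewicz--Zygmund inequality gives $\|X_n'-\Ex X_n'\|_{L^p(\mathbb P)}\lesssim h^{1/4}$. Hence $\|X_n-\Ex X_n\|_{L^p(\mathbb P)}\lesssim h^{1/8}$, and \eqref{eq:blocks} follows.

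\paragraph{Step 3: Proof of (b).}
Fix a realization for which \eqref{eq:blocks} holds for the whole family, and let $\pi_n=(t,x,Z_n(t))_\#\rho_n$. The time marginal of $\rho_n$ is uniform, so $\int|(1-P_J)\zeta|^2\dd\pi_n\to\|\rho\|\int|(1-P_J)\zeta|^2\dd\cN_\Lambda$ for every $J\ge0$. Thus the second moments converge and $(\pi_n)$ is tight.

For $\varphi\in C^1([0,T]\times D)$, the function $m_n(t)=\int\varphi(t,\cdot)\dd\rho_{n,t}$ is bounded and satisfies $\|\dot m_n\|_{L^1}\lesssim1+S(\rho_n)^{1/2}\lesssim\sigma_n$. Freezing $m_n$ on each block, we get for the bounded functions $F$ of the family
\[
\Big|\int_0^Tm_n\,\big(F(Z_n)-\bar F\big)\dd t\Big|\lesssim X_n+H_n\sigma_n\to0 .
\]
So $\int\varphi F\dd\pi_n\to\bar F\int\varphi\dd\rho$, which identifies every narrow limit point of $\pi_n$ as $\rho\otimes\cN_\Lambda$. The last sentence of (b) follows from the choice $\rho_n=\rho^\dagger$.

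\paragraph{Step 4: Proof of (c).}
The $L^p(\mathbb P)$ norm of $\|E_n\|/q-\|A\rho^\dagger\|$ is $\lesssim q^{-1/2}\lesssim h^{1/2}$. Cover $[0,T]$ by $\lesssim1/\beta$ consecutive intervals of length $\beta\sigma^2$. Each contains a Poisson number of events with mean $\lesssim q\beta\sigma^2$, and $q\beta\sigma^2\ge1/(8h)$. By the Chernoff bound, for $C$ large, the probability that one of them contains more than $Cq\beta\sigma^2$ events is $\lesssim h^{-2}e^{-1/h}$. This is summable in $n$. An interval of length at most $\beta$ is covered by two of these intervals.
\end{proof}

\section{Benamou--Brenier energy of exact solutions}\label{sec:bb}
Our recovery sequences will shake the mass of an exact solution. This requires finite kinetic energy and room to move, so we need $\cX_0$ to be dense in $\cX$. Unlike in \cite[Lemma 3.4]{MW}, the approximations must reproduce the data exactly. This is the only place where the background activity is used.

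\begin{lemma}[Density in energy]\label{lem:density}
For every $\rho\in\cX$ there are $\rho^i\in\cX_0$ with $\rho^i\ws\rho$, $\Phi(\rho^i)\to\Phi(\rho)$ and $\limsup_iS(\rho^i)\le S(\rho)$.
\end{lemma}
\begin{proof}
Only case (F) needs a proof.

\paragraph{Step 1: Approximate solutions.}
We construct $\tilde\rho^i$ with finite kinetic energy, with the mass of $\rho$ and with no mass on $\partial D$, such that $\tilde\rho^i_t\ws\rho_t$ for almost every $t$ and $d^i=f-A\tilde\rho^i\to0$ uniformly.

If $S(\rho)<\infty$, take $\tilde\rho^i_t=(x\mapsto c_ix)_\#\rho_t$ with $c_i\uparrow1$. Then also $S(\tilde\rho^i)\le S(\rho)$, and
\[
\partial_td^i=\int\big(\nabla_xk(\cdot,x)-c_i\nabla_xk(\cdot,c_ix)\big)\cdot v_\rho\dd\rho_t\to0\quad\text{in }L^2 .
\]
If $S(\rho)=\infty$, apply the same dilation and mollify in space, so finely that the support stays in $D$. Then mollify in time at scale $1/i$, after reflecting at $0$ and $T$. Finally replace the fraction $1/i$ of the mass by the uniform distribution on $D$. The result $\tilde\rho^i$ has a smooth density that is bounded away from zero. Solving the Neumann problem $-\Delta\phi_t=\partial_t\tilde\rho^i_t$ gives a momentum $\nabla\phi\in L^2$, so $S(\tilde\rho^i)<\infty$. The time slices converge almost everywhere by Lebesgue's differentiation theorem. Moreover, $d^i\to0$ uniformly because $A\rho=f$ and $f$ is continuous.

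\paragraph{Step 2: Correction of the data.}
Let $V$ be the span of the vectors $k(\cdot,x)-k(\cdot,x')$ with $x,x'\in D$. It is finite dimensional, and $d^i\in H^1(0,T;V)$. The map $\psi\mapsto A(-\dv\psi)=\int\nabla_xk\cdot\psi\dd x$ sends $C_c^\infty(\intr D)^3$ onto $V$. Indeed, if $z$ is orthogonal to its range, then $x\mapsto\langle z,k(\cdot,x)\rangle$ is constant on $D$, so $z\perp V$. Let $R$ be a linear right inverse.

Choose $s_i\to0$ with $\|d^i\|_\infty/s_i\to0$, and if $S(\rho)<\infty$ also with $\|\partial_td^i\|_{L^2}^2/s_i\to0$. Put
\begin{align*}
\rho^i&=(1-s_i)\tilde\rho^i+s_i\rho^\dagger-(1-s_i)\dv(Rd^i)\dd t\dd x,\\
\eta^i&=(1-s_i)v_{\tilde\rho^i}\tilde\rho^i+s_iv_{\rho^\dagger}\rho^\dagger+(1-s_i)R\,\partial_td^i\dd t\dd x .
\end{align*}
Then $A\rho^i=f$ and $\partial_t\rho^i+\dv\eta^i=0$. For large $i$ we have
\[
\rho^i\ge(1-s_i)\tilde\rho^i+\tfrac{s_i}2\rho^\dagger+\tfrac{s_ic_0}4\dd t\dd x .
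\]
The functional $\int|\mathrm d\eta/\mathrm d\rho|^2\dd\rho$ is subadditive in $(\rho,\eta)$ and nonincreasing in $\rho$. Therefore
\[
S(\rho^i)\le(1-s_i)S(\tilde\rho^i)+2s_iS(\rho^\dagger)+C\|\partial_td^i\|_{L^2}^2/s_i .
\]
So $\rho^i\in\cX_0$ and $\limsup_iS(\rho^i)\le S(\rho)$. Finally, $\rho^i_t\ws\rho_t$ for almost every $t$. Hence $\rho^i\ws\rho$, and the matrices $\Sigma_t$ converge boundedly almost everywhere, which gives $\Phi(\rho^i)\to\Phi(\rho)$.
\end{proof}

\section{\texorpdfstring{$\Gamma$}{Gamma}-convergence at the next order}\label{sec:gamma}
Let Assumptions \ref{ass:model} and \ref{ass:par} hold, and fix a realization for which the conclusions of Lemma \ref{lem:avg} are true. Everything that follows is deterministic. Let $\cE_n$ be the functional \eqref{eq:E} for $q_n$, $\beta_n$ and $E_n$, with the value $\infty$ if $S(\rho)=\infty$ or $\rho=0$. We subtract the data term of the ground truth and rescale:
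\[
\cF_n(\rho)=\frac{\cE_n(\rho)-c_n}{\beta_n\sigma_n^2},\qquad c_n=\|A\rho^\dagger\|-\frac1{q_n}\int\log f\dd E_n .
\]
This does not change the minimizers. For $\rho_n\ne0$ with $S(\rho_n)<\infty$ we abbreviate
\begin{gather*}
w_n=\log\frac{A\rho_n}f,\qquad z_n=\sqrt f\,w_n,\qquad r_n=\frac{z_n}{h_n\sigma_n},\qquad\hat v_n=\frac{v_{\rho_n}}{\sigma_n},\\
Q_n^2=\int_0^T|r_n|_0^2\dd t+\int|\hat v_n|^2\dd\rho_n,\qquad\omega_n=\frac{2(e^{w_n}-1-w_n)}{w_n^2},
\end{gather*}
with $\omega_n=1$ where $w_n=0$. The following lemma replaces a linearization. By \eqref{eq:ode}, one part of the noise acts on the residual $r_n$ and the other on the velocity.

\begin{lemma}[Coercivity and expansion]\label{lem:expand}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\cF_n(\rho_n)$ is bounded above, then $\|\rho_n\|$ eventually stays in a compact subset of $(0,\infty)$.
\item If $S(\rho_n)<\infty$ and $\|\rho_n\|$ stays in a compact subset of $(0,\infty)$, then $\cF_n(\rho_n)\ge cQ_n^2-C$ for some $c,C>0$.
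\item If in addition $Q_n$ is bounded, then $|w_n(t)|_1$ is uniformly bounded and tends to zero in $L^2(0,T)$, and for every filter field
\begin{multline}\label{eq:expand}
\cF_n(\rho_n)=\int\big(\omega_nr_n^2-2\sqrt{\lambda_n}\,a_nr_n\big)\dd t\dd\nu\\
+\int\big(|\hat v_n|^2-2\sqrt{\lambda_n}\,\kappa^*b_n\cdot\hat v_n\big)\dd\rho_n+o(1).
\end{multline}
\end{enumerate}
\end{lemma}
\begin{proof}
Since $A\rho\lesssim\|\rho\|$, we have $\cE_n(\rho)\ge(p^{\rm s}+p^{\rm d})\|\rho\|-\log(C\|\rho\|)\|E_n\|/q_n$. By Lemma \ref{lem:avg}(c), $\|E_n\|/q_n$ has a positive limit and $c_n$ is bounded. As $\beta_n\sigma_n^2\to0$, this proves (a).

For (b) and (c) we start from the identity
\[
\cE_n(\rho_n)-c_n=\int(e^w-1-w)f\dd t\dd\nu-\frac1{\sqrt q}\int z\dd W+\beta S(\rho_n).
\]
The functions $A\rho_{n,t}$ and $f_t$ are bounded away from zero and bounded in $\HH^2$. Hence $|w|_2+|z|_2\lesssim1$ and $\omega\simeq1$. The function $\xi=\partial_tf/\sqrt f$ lies in $L^2(0,T;\HH^2)$, and the continuity equation gives
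\begin{equation}\label{eq:zdot}
\dot z=\sigma e^{-w}\int\kappa\hat v\dd\rho_{n,t}-\Big(1-\frac w2\Big)\xi .
\end{equation}
Thus $\|z\|_{H^1(0,T;\HH^2)}\lesssim\sigma(Q+1)$, while $\|z\|_{L^2(0,T;\HH^0)}\le h\sigma Q$. From $|z|_1^2\le|z|_0|z|_2$ and $|\frac{\mathrm d}{\mathrm dt}|z|_1^2|\le2|z|_0|\dot z|_2$ we infer
\begin{equation}\label{eq:interp}
\int_0^T|z|_1^2\dd t\lesssim h\sigma Q,\qquad\sup_t|z(t)|_1^2\lesssim h\sigma^2(Q+1)^2 .
\end{equation}
Now insert \eqref{eq:ode} and integrate by parts between consecutive breakpoints. Using $\beta=h^2/2$ and $(2\sqrt{qh})^{-1}=h\sigma\sqrt{\lambda_n}$, we find
\begin{equation}\label{eq:exact}
\cF_n(\rho_n)=\int\omega r^2\dd t\dd\nu+\int|\hat v|^2\dd\rho_n-2\sqrt{\lambda_n}\int_0^T\Big(\langle a,r\rangle+\frac{\langle b,\dot z\rangle}\sigma\Big)\dd t+\mathrm{bt}.
\end{equation}
Here $\mathrm{bt}$ is a finite sum of terms $\pm2\sqrt{\lambda_n}\langle b(t),z(t)\rangle/\sigma$ with $t\in T\mathbb Q$. By \eqref{eq:interp} and Lemma \ref{lem:avg}(a), it is $o(1)(Q+1)$. As $Z_n$ is bounded in $L^2(0,T;\mathsf Z)$, the last integral in \eqref{eq:exact} is $\lesssim Q+1$. Taking $\Lambda=L$ proves (b).

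Let $Q_n$ be bounded. Then the claim on $|w|_1\lesssim|z|_1$ follows from \eqref{eq:interp} and \eqref{eq:scales}. Since $|Z_n|^2$ is uniformly integrable, we conclude that
\begin{equation}\label{eq:ui}
\int_0^T|Z_n|^2\big(|w_n|_1+|w_n|_1^2\big)\dd t\to0 .
\end{equation}
By \eqref{eq:zdot} and the algebra property of $\HH^1$,
\[
\Big|\frac{\langle b,\dot z\rangle}\sigma-\int\kappa^*b\cdot\hat v\dd\rho_{n,t}+\frac{\langle b,\xi\rangle}\sigma\Big|\lesssim|b|_{-1}|w|_1\big(\|\hat v\|_{L^2(\rho_{n,t})}+|\xi|_1\big).
\]
The time integral of the right-hand side tends to zero by \eqref{eq:ui} and the Cauchy--Schwarz inequality. Also $\int\langle b_n,\xi\rangle\dd t\to0$ because $b_n\rightharpoonup0$. So \eqref{eq:exact} turns into \eqref{eq:expand}.
\end{proof}

\begin{theorem}[Next order $\Gamma$-limit]\label{thm:gamma}
Under Assumptions \ref{ass:model} and \ref{ass:par}, almost surely $\cF_n$ $\Gamma$-converges with respect to weak-* convergence of nonnegative measures to
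\[
\cF(\rho)=\begin{cases}(1-\lambda)S(\rho)-2\lambda\Phi(\rho)&\text{if }\rho\in\cX,\\ \infty&\text{else,}\end{cases}
\]
where $0\cdot\infty=0$. On $\cX$ this equals $(S-2\theta\Phi)/(1+\theta)$ for $\theta<\infty$ and $-2\Phi$ for $\theta=\infty$.
\end{theorem}

\begin{remark}[Interpretation]
The limit is convex and deterministic. The term $\Phi$ rewards exact solutions whose displacements are most visible in the data, because these can fit the noise at the lowest kinetic cost. For $\theta=\infty$ the problem no longer couples different times. At each time one maximizes $\tr\Sigma_t^{1/2}$ subject to $A\rho_t=f_t$, which is a matrix mean criterion from optimal experimental design \cite{Puk}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
\leavevmode
\paragraph{liminf inequality.}
Let $\rho_n\ws\rho$. Passing to a subsequence, we may assume that $\cF_n(\rho_n)$ is bounded above and converges. By Lemma \ref{lem:expand} the limit is finite, $\rho\in\mathcal M_c\setminus\{0\}$, and $Q_n$ is bounded. In particular $S(\rho_n)\lesssim\sigma_n^2$, so Lemma \ref{lem:avg}(b) applies. Furthermore $A\rho_n\to f$ in $L^2$, so $\rho\in\cX$.

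Along a further subsequence, $\hat v_n\rho_n\ws\hat v\rho$ with $\hat v\in L^2(\rho)^3$. As $1/\sigma_n\to\sqrt{1-\lambda}$, the continuity equation yields $\sqrt{1-\lambda}\,\partial_t\rho+\dv(\hat v\rho)=0$. Consequently
\begin{equation}\label{eq:vbar}
\int|\hat v|^2\dd\rho\ge(1-\lambda)S(\rho),\quad\text{with equality only if}\quad\hat v=\bar v:=\begin{cases}\sqrt{1-\lambda}\,v_\rho&\text{if }\lambda<1,\\0&\text{if }\lambda=1.\end{cases}
\end{equation}
Given $\varepsilon>0$, let $\Lambda$ be the filter field that Lemma \ref{lem:filter} provides for $\rho$. Let $\phi$ be a continuous vector field with $\int|\phi-\hat v|^2\dd\rho\le\varepsilon$, and set
\[
R_n=\int\omega_n\Big|r_n-\sqrt{\lambda_n}\frac{a_n}{\omega_n}\Big|^2\dd t\dd\nu,\qquad R_n'=\int\big|\hat v_n-\phi-\sqrt{\lambda_n}\,\kappa^*b_n\big|^2\dd\rho_n .
\]
Completing the squares in \eqref{eq:expand} gives
\begin{multline*}
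\cF_n(\rho_n)=R_n+R_n'-\lambda_n\int\frac{a_n^2}{\omega_n}\dd t\dd\nu-\lambda_n\int|\kappa^*b_n|^2\dd\rho_n\\
+\int\Big(2\phi\cdot\big(\hat v_n-\sqrt{\lambda_n}\,\kappa^*b_n\big)-|\phi|^2\Big)\dd\rho_n+o(1).
\end{multline*}
We have $|1/\omega_n-1|\lesssim|w_n|_1$. So \eqref{eq:ui} and Lemma \ref{lem:avg}(b) show that the three integrals converge to
\[
\int_0^T\tr\Lambda\dd t,\qquad\int\tr\Theta^\Lambda\dd\rho,\qquad\int\big(|\hat v|^2-|\hat v-\phi|^2\big)\dd\rho .
\]
With \eqref{eq:filter1} we arrive at
\begin{equation}\label{eq:key}
\lim_n\cF_n(\rho_n)\ge\limsup_n(R_n+R_n')+\int|\hat v|^2\dd\rho-2\lambda\Phi(\rho)-3\varepsilon .
\end{equation}
As $R_n,R_n'\ge0$ and $\varepsilon$ is arbitrary, \eqref{eq:vbar} gives the claim.

\paragraph{limsup inequality.}
All measures constructed below have the mass of $\rho^\dagger$, and weak-* convergence is metrizable on the set of such measures. By a diagonal argument and Lemma \ref{lem:density}, it therefore suffices to find, for $\rho\in\cX_0$ and $\varepsilon>0$, a sequence $\rho_n\ws\rho$ with $\limsup_n\cF_n(\rho_n)\le\cF(\rho)+4\varepsilon$.

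Take $\Lambda$ and $P=P_J$ from Lemma \ref{lem:filter}, identify $P\HH^0$ with $\R^J$, and write $v=v_\rho$. Let $U(t,x)\in\R^{3\times J}$ be smooth, compactly supported in $(0,T)\times\intr D$, and zero near the breakpoints. Let $\chi\colon\R^J\to\R^J$ apply $s\mapsto m\tanh(s/m)$ to each coordinate, where $m\ge1$. We define
\[
u_n(t,x)=h_n\sqrt{\theta_n}\,U(t,x)\chi(Pa_n(t)),\qquad\rho_{n,t}=(\mathrm{id}+u_n(t,\cdot))_\#\rho_t .
\]
Both $u_n$ and $D_xu_n$ are uniformly $O(h\sqrt{\theta_n})$, which tends to zero by \eqref{eq:scales}. So $\rho_{n,t}$ is supported in $D$ for large $n$, and $\rho_n\ws\rho$.

The field $u_n$ is smooth in $x$, and continuous and piecewise $C^1$ in $t$. By the chain rule, $\rho_n$ solves the continuity equation with the momentum $(\mathrm{id}+u_n)_\#(V_n\rho_t)$, where $V_n=v+(D_xu_n)v+\partial_tu_n$. Jensen's inequality gives $S(\rho_n)\le\int|V_n|^2\dd\rho$, and by \eqref{eq:ode}
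\[
\frac{V_n}{\sigma_n}=\sqrt{1-\lambda}\,v+\sqrt\lambda\,U\,D\chi(Pa_n)\Lambda^2Pb_n+o(1)\quad\text{in }L^2(\rho)^3 .
\]
A Taylor expansion of $k$ gives $z_n=K_tu_n+O(h^2\theta_n)$ uniformly, where $K_t$ belongs to $\rho$. Therefore $\omega_n\to1$ and
\[
r_n=\sqrt\lambda\,K_tU\chi(Pa_n)+o(1)
\]
uniformly. In particular $Q_n$ is bounded and \eqref{eq:expand} applies. The quantity $\sigma_n\int\kappa\hat v_n\dd\rho_{n,t}=\partial_tA\rho_n/\sqrt f$ can be computed from any admissible momentum. Hence
\[
\int\kappa^*b_n\cdot\hat v_n\dd\rho_n=\int\kappa(t,x+u_n)^*b_n\cdot\frac{V_n}{\sigma_n}\dd\rho=\int\kappa^*b_n\cdot\frac{V_n}{\sigma_n}\dd\rho+o(1).
\]
We insert these expressions into \eqref{eq:expand}, complete the squares, and apply Lemma \ref{lem:avg}(b) to the constant sequence $\rho$. The terms that are linear in $v$ are also linear in $b_n$. They vanish in the limit, since under $\cN_\Lambda$ the variable $b$ is centred and independent of $a$; to apply the lemma, approximate $v$ in $L^2(\rho)^3$ by continuous fields. With $(a,b)$ distributed according to $\cN_{\Lambda(t)}$, we obtain
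\[
\limsup_n\cF_n(\rho_n)\le(1-\lambda)S(\rho)+\lambda\Big(\mathcal R-\int_0^T\tr\Lambda\dd t-\int\tr\Theta^\Lambda\dd\rho\Big),
\]
where
\[
\mathcal R=\int_0^T\Ex\big|K_tU\chi(Pa)-a\big|_0^2\dd t+\int\Ex\big|U\,D\chi(Pa)\Lambda^2Pb-\kappa^*b\big|^2\dd\rho .
\]
Let $m\to\infty$, and then let $U\to\kappa^*P\Lambda^{-2}$ in $L^2(\rho)$. The latter is possible because $\rho$ has no mass on $\partial D$. Then $\mathcal R$ converges to the left-hand side of \eqref{eq:filter2}. So $\mathcal R\le2\varepsilon$ for suitable $m$ and $U$, and \eqref{eq:filter1} gives $\limsup_n\cF_n(\rho_n)\le\cF(\rho)+4\varepsilon$.
\end{proof}

The squares that we dropped in the liminf inequality describe the reconstruction itself. We call $(\rho_n)$ a sequence of \emph{almost minimizers} if $\cF_n(\rho_n)-\inf\cF_n\to0$. This includes all minimizers of $\cE_n$, whether or not they are unique.

\begin{theorem}[Selection and Maxwellian velocities]\label{thm:maxwell}
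Under Assumptions \ref{ass:model} and \ref{ass:par}, the following holds almost surely. Every sequence $(\rho_n)$ of almost minimizers is weakly-* relatively compact, and its limit points minimize $\cF$. Along any subsequence with $\rho_n\ws\rho$, and with $\bar v$ as in \eqref{eq:vbar},
\begin{equation}\label{eq:maxwell}
\Big(t,x,\frac{v_{\rho_n}(t,x)}{\sigma_n}\Big)_\#\rho_n\longrightarrow\rho\otimes\cN\big(\bar v(t,x),\lambda\Theta_\rho(t,x)\big)\quad\text{with second moments.}
\end{equation}
Moreover, the kinetic energy and the Kullback--Leibler error in data space satisfy
\begin{gather}
\frac{S(\rho_n)}{\sigma_n^2}\to(1-\lambda)S(\rho)+\lambda\Phi(\rho),\label{eq:kinetic}\\
\frac1{\beta_n\sigma_n^2}\int\Big(A\rho_n-f+f\log\frac f{A\rho_n}\Big)\dd t\dd\nu\to\lambda\Phi(\rho).\label{eq:KL}
\end{gather}
\end{theorem}
\begin{proof}
Since $\cF_n(\rho^\dagger)\le S(\rho^\dagger)$, Lemma \ref{lem:expand}(a) gives compactness. Let $\rho_n\ws\rho$ along a subsequence. Comparing with recovery sequences shows that $\rho$ minimizes $\cF$ and that $\cF_n(\rho_n)\to\cF(\rho)$. Letting $\varepsilon\to0$ in \eqref{eq:key} forces equality in \eqref{eq:vbar}. So $\hat v=\bar v$, and no further subsequence is needed. For fixed $\varepsilon$, inequality \eqref{eq:key} now reads
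\[
\limsup_n(R_n+R_n')\le3\varepsilon .
\]
We compare the two sides of \eqref{eq:maxwell} in three steps, normalizing masses, which converge. First, the squared $\mathbb W_2$ distance from the left-hand side to $(t,x,\phi+\sqrt{\lambda_n}\kappa^*b_n)_\#\rho_n$ is $\lesssim R_n'$. Second, by Lemma \ref{lem:avg}(b), the latter measures converge with second moments to $\rho\otimes\cN(\phi,\lambda\Theta^\Lambda)$. Third, coupling Gaussians through a common standard normal vector, the squared distance from this limit to the right-hand side is
\[
\lesssim\int\Big(|\phi-\bar v|^2+\big\|(\Theta^\Lambda)^{1/2}-\Theta_\rho^{1/2}\big\|_\HS^2\Big)\dd\rho\le2\varepsilon .
\]
Here we used \eqref{eq:filter1} and the Powers--St{\o}rmer inequality $\|B^{1/2}-C^{1/2}\|_\HS^2\le\|B-C\|_{\tr}$ for positive semidefinite $B,C$ \cite{PS}. As $\varepsilon$ is arbitrary, \eqref{eq:maxwell} follows. Its second moment in the velocity variable is \eqref{eq:kinetic}.

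Finally, the left-hand side of \eqref{eq:KL} is the squared $L^2$ norm of $\sqrt{\omega_n}\,r_n$. This function has squared distance $R_n$ from $\sqrt{\lambda_n/\omega_n}\,a_n$, whose squared norm converges to $\lambda\int\tr\Lambda\dd t$. Now use \eqref{eq:filter1} and let $\varepsilon\to0$.
\end{proof}

Each $v_{\rho_n}$ is a single-valued field, and the Gaussian records its fast oscillations in time. Equations \eqref{eq:kinetic} and \eqref{eq:KL} express an equipartition: the oscillations contribute equally to the penalty and to the error in data space.

\begin{corollary}[Threshold for the momentum]\label{cor:momentum}
In case (I) of Theorem \ref{thm:maxwell}, let $\eta_n=v_{\rho_n}\rho_n$ and $\eta^\dagger=v_{\rho^\dagger}\rho^\dagger$. Then $\rho_n\ws\rho^\dagger$ and $\Phi(\rho^\dagger)>0$, and the following alternative holds.
\begin{enumerate}[label=(\alph*)]
\item If $\theta<\infty$, then $\eta_n\ws\eta^\dagger$ and $S(\rho_n)\to S(\rho^\dagger)+\theta\Phi(\rho^\dagger)$.
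\item If $\theta=\infty$, then $S(\rho_n)/\theta_n\to\Phi(\rho^\dagger)$, and $\|\eta_n\|/\sqrt{\theta_n}$ has a positive finite limit. In particular, no subsequence of $\eta_n$ converges weakly-*.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\cX=\{\rho^\dagger\}$. For $0\ne u\in\R^3$, the function $\kappa(t,x)u$ is a nowhere vanishing multiple of the X-ray transform of $u\cdot\nabla G(\cdot-x)\ne0$, so it is not zero. By \eqref{eq:Theta}, $\Theta_{\rho^\dagger}$ is positive definite $\rho^\dagger$-almost everywhere. The claims now follow from \eqref{eq:kinetic} and from testing \eqref{eq:maxwell} with the functions $\varphi(t,x)\cdot v$ and $|v|$.
\end{proof}

\begin{remark}[A single cell]
For $\rho^\dagger_t=m\delta_{\gamma(t)}$ with $\gamma\in H^1(0,T;\intr D)$, Definition \ref{def:fisher} gives
\[
\Theta_{\rho^\dagger}(t,\gamma(t))=\frac1m\Big(\int_Y\frac{\nabla_xk\,\nabla_xk^{\mathsf T}}k(y,\gamma(t))\dd\nu(y)\Big)^{1/2}.
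\]
So for ideal detectors and $0<\theta<\infty$, the velocity fluctuations around $\dot\gamma$ are strongest in the directions that the scanner resolves best.
\end{remark}

In \cite{MW} the term $\log(A\rho)$ in \eqref{eq:E} is replaced by $\log(B_n\rho)$. Here $B_n\rho$ averages $A\rho$ over time bins $\tau_n^i$, and in case (I) also over pairs of shrinking detectors. Let $\cF_n^B$ be the resulting rescaled functional, with $f$ replaced by $B_n\rho^\dagger$ in $c_n$. Let $\Delta_n$ be the largest length of a time bin. Let $d_n$ be the largest detector diameter in case (I), and $d_n=0$ in case (F).

\begin{proposition}[Fine binning]\label{prop:bins}
If $\Delta_n+d_n=o(\beta_n)$, then Theorems \ref{thm:gamma} and \ref{thm:maxwell} and Corollary \ref{cor:momentum} also hold for $\cF_n^B$ and its almost minimizers.
\end{proposition}
\begin{proof}
Lemma \ref{lem:expand}(a) holds for $\cF_n^B$ with the same proof. Let $\|\rho\|$ lie in a compact subset of $(0,\infty)$, let $S(\rho)<\infty$, and let $S_i$ be the kinetic energy of $\rho$ during $\tau_n^i$. On this bin the continuity equation and the smoothness of $k$ give $|\log B_n\rho-\log A\rho|\lesssim d_n+\sqrt{\Delta_nS_i}$. By Lemma \ref{lem:avg}(c), the numbers $n_i=E_n(\tau_n^i\times Y)/q_n$ satisfy $\sum_in_i\lesssim1$ and $\max_in_i\lesssim\beta_n\sigma_n^2$. Thus
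\[
\frac1{q_n}\int|\log B_n\rho-\log A\rho|\dd E_n\lesssim d_n+\sum_in_i\sqrt{\Delta_nS_i}\lesssim d_n+\sqrt{\Delta_n\beta_n\sigma_n^2S(\rho)} .
\]
Applying this to $\rho$ and to $\rho^\dagger$ yields $|\cF_n^B(\rho)-\cF_n(\rho)|\le o(1)\big(1+\sqrt{S(\rho)}/\sigma_n\big)$. By Lemma \ref{lem:expand}(b), the difference tends to zero along every sequence on which one of the two functionals is bounded above. Hence they have the same $\Gamma$-limit and the same almost minimizers.
\end{proof}

We close by showing that the temperature can change the limit drastically. The data of a scanner with two detectors reduce to one informative moment, so $\Phi$ can be maximized by hand.

\begin{proposition}[Selection of a solution with infinite kinetic energy]\label{prop:example}
There are a scanner with two detectors, a domain $D$ and points $x^\pm\in D$ with the following property. Let Assumption \ref{ass:model} hold with a radial kernel $G$, and suppose that $f_t$ is not constant in time. Then $\Phi$ has a unique maximizer $\rho^*$ on $\cX$. It has the form
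\[
\rho^*_t=m^+(t)\delta_{x^+}+m^-(t)\delta_{x^-}
\]
and satisfies $S(\rho^*)=\infty$. Consequently, under Assumption \ref{ass:par}, almost surely all almost minimizers converge to $\rho^*$ if $\theta=\infty$, whereas their limit points satisfy $S\le S(\rho^\dagger)$ if $\theta=0$.
\end{proposition}
\begin{proof}
Let $\cD$ be the ball of radius $\sqrt{13}/2$ around the origin. Let $\Gamma^1$ be the cap of $\partial\cD$ below the plane $x_3=-3/2$, whose rim is a unit circle, and let $\Gamma^2$ be the rest. For a small $\alpha\in(0,1]$ we take the double cone
\[
D=\big\{x\ \big|\ |(x_1,x_2)|\le\alpha(\tfrac12-|x_3|)\big\}
\]
with tips $x^\pm=(0,0,\pm\frac12)$, and $\delta=1$.

Let $\Omega(x)$ be the solid angle under which the disc spanned by the rim is seen from $x$. A line through a point of $B_1(0)$ meets $\Gamma^1$ at most once. So a photon pair emitted at $x\in B_1(0)$ reaches the detector pairs $(1,1)$, $(1,2)$, $(2,1)$, $(2,2)$ with probabilities $0$, $\Omega/4\pi$, $\Omega/4\pi$, $1-\Omega/2\pi$. The function $\Omega$ is a double layer potential and thus harmonic above the plane. As $G$ is radial, $G*\Omega=\Omega$ on $D$. Hence $k(\cdot,x)=k_0+k_1\Omega(x)$ with fixed vectors $k_0$ and $k_1\ne0$. It follows that $\cX$ consists of those $\rho\in\mathcal M_c$ that have the mass of $\rho^\dagger$ and satisfy $\int\Omega\dd\rho_t=\int\Omega\dd\rho^\dagger_t$ for almost every $t$. The matrix $\Sigma_t$ has rank at most one, and
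\[
\Phi(\rho)=\int_0^T\big|k_1/\sqrt{f_t}\big|_0\Big(\int|\nabla\Omega|^2\dd\rho_t\Big)^{1/2}\dd t .
\]
On the axis, at distance $r=x_3+\frac32\in[1,2]$ from the disc and with $s=r/\sqrt{1+r^2}$, we have
\[
\Omega=2\pi(1-s),\qquad|\nabla\Omega|^2=4\pi^2(1-s^2)^3 .
\]
The second derivative of $(1-s^2)^3$ is $6(1-s^2)(5s^2-1)$, which is positive for $s^2\in[\frac12,\frac45]$. Let $l$ be the affine function for which $\psi=|\nabla\Omega|^2-l(\Omega)$ vanishes at $x^+$ and $x^-$. By strict convexity, $\psi\le-c(\frac12-|x_3|)$ on the axis for some $c>0$. Since $\psi$ is Lipschitz on $B_{1}(0)$, we get $\psi\le-(c-C\alpha)(\frac12-|x_3|)$ on $D$. So for small $\alpha$ we have $\psi<0$ on $D\setminus\{x^\pm\}$. The same argument gives $\Omega(x^+)\le\Omega\le\Omega(x^-)$ on $D$.

By the last inequality, there is exactly one $\rho^*\in\cX$ concentrated on $[0,T]\times\{x^\pm\}$. Since $\int l(\Omega)\dd\rho_t$ is the same for all $\rho\in\cX$, the sign of $\psi$ shows that $\rho^*$ is the unique maximizer of $\Phi$. If $S(\rho^*)$ were finite, we could test the continuity equation with a function equal to one near $x^+$ and to zero near $x^-$. Then $m^+$ would be constant in time, and so would $f_t$. The final claims follow from Theorem \ref{thm:maxwell}.
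\end{proof}

An admissible ground truth is a uniform background plus one cell that moves along the axis inside $D$. With $q_n=n$, the weights $\beta_n=n^{-1/2}$ and $\beta_n=n^{-3/4}$ both satisfy the condition of \cite[Thm.\,5.6]{MW}. The first leads to exact solutions of least kinetic energy, and the second leads to $\rho^*$.

\begin{remark}[Scope]
The summability of $\beta_n^p$ only serves to obtain almost sure statements. Every null sequence $\beta_n$ has a subsequence with this property, so without it the convergences in Corollary \ref{cor:momentum} still hold in probability for measurable choices of minimizers. We have not treated coarse time bins, unbiasing parameters other than one, or ground truths with mass on $\partial D$. For $\theta=\infty$ we also leave open whether the momentum converges in the sense of distributions although its total variation diverges.
\end{remark}

\end{document}
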